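# Threshold estimation of the local volatility with Lévy jumps: a corrected consistency theorem and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a jump-diffusion with bounded Lipschitz coefficients, volatility bounded away from zero and arbitrary additive Lévy jumps, observed on a regular grid over a fixed time span. The paper we start from claims consistency of a threshold estimator of the volatility whose kernel is evaluated along the reconstructed continuous path. We show that this claim is false as printed, and we prove two corrections under its own bandwidth and threshold conditions or weaker ones. If the kernel is evaluated at the observations, consistency holds at visited levels for every Lévy measure. The original estimator is consistent, at levels visited by the continuous part, if the jumps are compound Poisson and the coefficients depend on the continuous part alone. The proofs do not use local time.

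## 1 Introduction

This paper concerns the estimation of the function $\sigma^2(\cdot)$ in the model

$$dX_t=a(X_t)dt+\sigma(X_t)dW_t+dJ_t,\qquad t\in[0,T],$$

where $W$ is a Brownian motion, $J$ is a pure jump Lévy process and $T$ is fixed. Such models describe interest rates and logarithmic prices, for which diffusive risk and jump risk have to be measured separately (Johannes, 2004).

Without jumps, kernel estimators of $\sigma^2(x)$ were studied by Florens-Zmirou (1993) and Jiang and Knight (1997). Bandi and Nguyen (2003) allow jumps of finite activity. Our source paper, cited as [S], combines kernel smoothing with Mancini's threshold method (see Mancini, 2009). Its main result is the consistency of the resulting estimator, stated as Theorem 3.4 for finite activity and Theorem 3.7 for infinite activity.

That result has to be corrected before it can be proved. The kernel in [S] selects the times at which the continuous part $Y=X-J$ is near $x$. At those times the volatility is near $\sigma(x+J_t)$, which need not equal $\sigma(x)$. **Both theorems are false as printed** (Examples 3.5 and 3.6). One can repair either the estimator or the model, and we treat both repairs.

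- Theorem 3.1 keeps the model and the conclusion of [S], and evaluates the kernel at $X$. It covers every Lévy measure, and all its hypotheses are implied by those of [S].
- Theorem 3.4 keeps the estimator of [S] and shows what it estimates under compound Poisson jumps. When the coefficients are functions of $Y$, as the proof in [S] tacitly assumes, the limit is $\sigma^2(x)$ at levels visited by $Y$. This second repair fails for general Lévy jumps.

The first repair is due to Mancini and Renò (2011), the closest work to ours. They prove consistency and asymptotic normality for jumps of finite variation. Song and Wang (2017) and Park and Wang (2021) develop this theory further. We deal only with consistency.

All these papers, like [S], analyse the kernel sums through local time. The proof in [S] also needs pathwise identification of the jumps and a separate study of the small ones. Our simplification is that **the denominator of the estimator need not be shown to converge**. It is enough that it does not become small and that the centred numerator vanishes. Both facts follow from moment bounds, once we have two elementary estimates, which we prove in full. The proof of Theorem 3.1 therefore uses no earlier limit theorem for estimators, identifies no jumps, and has no cases according to the kernel or the jump activity.

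The individual tools are classical. Lemma 2.3 is the first step of Levi's parametrix method (Friedman, 1964), applied conditionally on $J$; it gives a weak form of the bounds of Aronson (1967). Inequalities like the one in Lemma 2.4 are standard for truncated variations (Jacod and Protter, 2012). Lemma 3.3 is the second moment method followed by a zero-one argument. For the usual splitting into martingale and bias, and for the use of time reversal as in our Appendix, see Chorowski (2015).

## 2 Assumptions and preliminary results

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and $J$ a Lévy process with no Gaussian part and with Lévy measure $\nu$. The two are independent (Ikeda and Watanabe, 1981), and we may take them to be defined for all $t\ge0$. Let $X_0\in\mathbb R$ and

$$dX_t=a(X_t)dt+\sigma(X_t)dW_t+dJ_t. \tag{2.1}$$

Put $\delta=T/n$ and $t_i=i\delta$ for all $i\ge0$. We observe $X_{t_0},\dots,X_{t_n}$. The following two assumptions hold throughout.

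**Assumption 2.1** *The functions $a$ and $\sigma$ are bounded and Lipschitz, and $\inf\sigma^2>0$.*

**Assumption 2.2** *The kernel $K\ge0$ is bounded and Borel, with $0<\int K<\infty$. The bandwidth $h=h_n$ and the threshold $r=r_n$ satisfy*

$$h\to0,\qquad \delta/h\to0,\qquad r\to0,\qquad \delta/r\to0 .$$

Equation (2.1) has a unique strong solution, which is a strong Markov process (Protter, 1990, Chapter V). Our notation is as follows.

- $P_y$ and $E_y$ refer to the solution started at $y$.
- $\Delta_iZ=Z_{t_i}-Z_{t_{i-1}}$, $\ K_h(z)=K(z/h)/h$ and $\varphi(z)=z^2I_{\{z^2\le r\}}$.
- $\mathcal V_x(Z)$ is the event that $Z$ visits $x$, that is, $Z_t=x$ for some $t\le T$.
- "$U_n\to_PU$ on $\Gamma$" means that $P(\Gamma\cap\{U_n\text{ is undefined or }|U_n-U|>\eta\})\to0$ for every $\eta>0$.
- $c$ and $C$ are positive constants depending only on $a,\sigma,K,T$ and the law of $J$. We take $n$ so large that $\delta\le h$.

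Fix $\kappa\in(0,1]$. Until its first jump larger than $\kappa$ in absolute value, $J$ is a drift $b_\kappa t$ plus the compensated sum of its smaller jumps. Hence

$$E[J_t^2\wedge\rho]\le\rho t\,\nu(|z|>\kappa)+t\int_{|z|\le\kappa}z^2\nu(dz)+b_\kappa^2t^2 .$$

Since $\kappa$ is arbitrary,

$$E[J_t^2\wedge\rho]=o(t)\qquad\text{as }(t,\rho)\to(0,0). \tag{2.2}$$

**Lemma 2.3** *For $0<t\le T$, the law of $X_t$ under $P_y$ has a density bounded by $C/\sqrt t$, and so does its conditional law given $J$. There is $s_0\in(0,T]$, independent of $y$, such that for $t\le s_0$ the unconditional density is at least $c/\sqrt t$ on $[y-\sqrt t,\,y+\sqrt t]$.*

**Proof.** Condition on $J$, which becomes a fixed càdlàg function while $W$ remains a Brownian motion. Let $g_v$ be the $N(0,v)$ density, and set

$$m(t,z,\varepsilon)=E_y[g_\varepsilon(X_t-z)\mid J].$$

For $s\le t$ put $z_s=z-J_t+J_s$ and $v_s=\varepsilon+\int_s^t\sigma^2(z_u)du$. The process $X_s-z_s$ is continuous, and Itô's formula for $g_{v_s}(X_s-z_s)$ gives

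$$m(t,z,\varepsilon)-g_{v_0}(y-z_0)=\int_0^tE_y\Big[a(X_s)g'_{v_s}(X_s-z_s)+\tfrac12\big(\sigma^2(X_s)-\sigma^2(z_s)\big)g''_{v_s}(X_s-z_s)\,\Big|\,J\Big]ds .$$

The function $\sigma^2$ is Lipschitz, and $|g_v'(w)|+|wg_v''(w)|\le Cv^{-1/2}g_{2v}(w)$. Therefore

$$|m(t,z,\varepsilon)-g_{v_0}(y-z_0)|\le C\int_0^tv_s^{-1/2}\,m(s,z_s,2v_s)\,ds. \tag{2.3}$$

We use (2.3) twice, noting that $v_s\ge\varepsilon+c(t-s)$. First, the trivial bound $m(s,z_s,2v_s)\le v_s^{-1/2}$ and the inequality $v_s^{-1}\le C\varepsilon^{-1/4}(t-s)^{-3/4}$ give

$$m(t,z,\varepsilon)\le C(t^{-1/2}+\varepsilon^{-1/4})\qquad\text{for all }t\le T,\ z,\ \varepsilon.$$

Inserting this into the right side of (2.3), we get

$$|m(t,z,\varepsilon)-g_{v_0}(y+J_t-z)|\le C\int_0^t\big((t-s)^{-1/2}s^{-1/2}+(t-s)^{-3/4}\big)ds\le C .$$

Thus $m\le C/\sqrt t$ always. If $\varepsilon\le t$, $|z-y|\le\sqrt t$ and $|J_t|\le\sqrt t$, then also $m\ge c/\sqrt t-C$. By (2.2) with $\rho=t$, the event $|J_t|\le\sqrt t$ has probability at least $1/2$ for small $t$, so the average of $m$ over $J$ satisfies the claimed lower bound. Finally, $m(t,\cdot,\varepsilon)$ is the conditional density of $X_t$ plus an independent $N(0,\varepsilon)$ variable, and both bounds pass to the weak limit as $\varepsilon\to0$. ∎

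Summing the upper bound over the grid gives, for Borel $G\ge0$ and $s\le T$,

$$E_y\Big[\delta\sum_{0\le t_i\le s}G(X_{t_i})\Big]\le\delta\sup G+C\sqrt s\int G. \tag{2.4}$$

**Lemma 2.4** $\ \sup_yE_y\big|\varphi(\Delta_1X)-\sigma^2(y)W_\delta^2\big|=o(\delta)$.

**Proof.** All estimates below are uniform in $y$. Write $\Delta_1X=U+V$, with $U=\sigma(y)W_\delta$, $V=R+J_\delta$ and

$$R=\int_0^\delta a(X_s)ds+\int_0^\delta(\sigma(X_s)-\sigma(y))dW_s .$$

Since $E_y[(X_s-y)^2\wedge1]\le Cs+2E[J_s^2\wedge1]\to0$ as $s\to0$, Itô's isometry gives $E_yR^2=o(\delta)$. By (2.2), the variable $\bar V=|V|\wedge\sqrt r$ then satisfies $E_y\bar V^2=o(\delta)$. Moreover,

$$|\varphi(U+V)-U^2|\le4U^2I_{\{4U^2>r\}}+4\bar V^2+2|U|\bar V .$$

Indeed, if $4U^2>r$, both terms on the left lie in $[0,4U^2]$. If $4U^2\le r<4V^2$, both lie in $[0,r]$, and $r\le4\bar V^2$. In the remaining case $\varphi(U+V)=(U+V)^2$ and $\bar V=|V|$.

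The first term on the right has mean at most $16E_yU^4/r\le C\delta^2/r=o(\delta)$. The other two have mean $o(\delta)$, the last by the Cauchy–Schwarz inequality. ∎

## 3 Nonparametric estimation of the diffusion coefficient

We begin with the corrected main theorem, which covers finite and infinite activity together.

**Theorem 3.1** *Let $X$ solve (2.1), with any Lévy measure, and let Assumptions 2.1 and 2.2 hold. Then, for every $x$,*

$$\tilde\sigma_n^2(x):=\frac{\sum_{i=1}^nK\big(\frac{X_{t_{i-1}}-x}{h}\big)(\Delta_iX)^2I_{\{(\Delta_iX)^2\le r\}}}{\delta\sum_{i=1}^nK\big(\frac{X_{t_{i-1}}-x}{h}\big)}\ \to_P\ \sigma^2(x)\qquad\text{on }\mathcal V_x(X). \tag{3.1}$$

We need one lemma for the numerator and one for the denominator.

**Lemma 3.2** *For $k\le n$ let*

$$A_{n,k}(x)=\sum_{i=1}^kK_h(X_{t_{i-1}}-x)\big(\varphi(\Delta_iX)-\sigma^2(x)\delta\big).$$

*Then $\alpha_n:=\sup_{x,y,k}E_y|A_{n,k}(x)|\to0$.*

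**Proof.** Put $w_i=K_h(X_{t_{i-1}}-x)$ and $\sigma_i=\sigma(X_{t_{i-1}})$. We have $w_i\le C/h$, and $E_y[\delta\sum w_i]\le C$ by (2.4). Split $A_{n,k}(x)$ as

$$\sum w_i\big(\varphi(\Delta_iX)-\sigma_i^2(\Delta_iW)^2\big)+\sum w_i\sigma_i^2\big((\Delta_iW)^2-\delta\big)+\delta\sum w_i\big(\sigma_i^2-\sigma^2(x)\big).$$

By the Markov property and Lemma 2.4, the first sum has $L^1$ norm at most $o(\delta)E_y\sum w_i=o(1)$. The second is a sum of martingale differences, with second moment at most $C\delta^2E_y\sum w_i^2\le C\delta/h$. By (2.4) with $G(z)=K_h(z-x)(|z-x|\wedge1)$, the third has $L^1$ norm at most

$$C\delta/h+C\int K(u)\,(h|u|\wedge1)\,du,$$

which tends to zero by dominated convergence. ∎

The random centres in the next lemma are included for use in Section 3.1.

**Lemma 3.3** *Let $\tau\le T$ be a stopping time, and let $\xi_n$ be $\mathcal F_{\tau+\delta}$-measurable with $\xi_n\to_PX_\tau$. Set*

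$$B_n(s)=\delta\sum_{\tau<t_i\le\tau+s}K_h(X_{t_i}-\xi_n).$$

*Then $P(B_n(s)\le\varepsilon_n)\to0$ for every $s>0$ and every sequence $\varepsilon_n\to0$.*

**Proof.** The function $q(s)=\limsup_nP(B_n(s)\le\varepsilon_n)$ is nonincreasing, so it suffices to show that $q(0+)=0$. Fix $0<4u\le s\le s_0$ and take $n$ large, in particular so that $\delta\le u$. Put

$$S=B_n(s)-B_n(s/2),\qquad\mathcal G=\mathcal F_{\tau+u},\qquad H=\{|X_{\tau+u}-\xi_n|\le\sqrt s/4\}\in\mathcal G .$$

The sum $S$ has at least $s/(4\delta)$ terms, and each has $t_i-\tau-u\in[s/4,s]$. On $H$, the strong Markov property and the lower bound of Lemma 2.3 give, for large $n$,

$$E[S\mid\mathcal G]\ge c\sqrt s\int_{|z|\le\sqrt s/4}K_h(z)dz\ge c\sqrt s .$$

Next, expand $S^2$, condition each product at the earlier of its two times, and apply (2.4) to the sum over the later time. For large $n$ this gives

$$E[S^2\mid\mathcal G]\le C(\delta/h+\sqrt s)\,E[S\mid\mathcal G]\le C\sqrt s\,E[S\mid\mathcal G].$$

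We apply conditionally the Paley–Zygmund inequality $P(S>\frac12ES)\ge(ES)^2/(4ES^2)$. It shows that $P(S>\varepsilon_n\mid\mathcal G)\ge p$ on $H$ for large $n$, where $p\in(0,1)$ does not depend on $s$ or $u$.

If $B_n(s)\le\varepsilon_n$, then both $B_n(u)\le\varepsilon_n$ and $S\le\varepsilon_n$. Since $B_n(u)$ is $\mathcal G$-measurable,

$$q(s)\le(1-p)\,q(u)+P\big(|X_{\tau+u}-X_\tau|\ge\sqrt s/4\big).$$

Let $u\downarrow0$, using the right continuity of $X$, and then let $s\downarrow0$. We obtain $q(0+)\le(1-p)q(0+)$, so $q(0+)=0$. ∎

**Proof of Theorem 3.1.** We have

$$\tilde\sigma_n^2(x)-\sigma^2(x)=\frac{A_{n,n}(x)}{D_n},\qquad D_n=\delta\sum_{i=1}^nK_h(X_{t_{i-1}}-x).$$

By Lemma 3.2 there are positive numbers $\varepsilon_n\to0$ with $A_{n,n}(x)/\varepsilon_n\to_P0$. Apply Lemma 3.3 with $\tau=T\wedge\inf\{t\ge0:X_t=x\}$ and $\xi_n=X_\tau$. On $\{\tau+s<T\}$ we have $\xi_n=x$ and $D_n\ge B_n(s)$, so the ratio tends to zero in probability there. As $s\downarrow0$ these events increase to $\{\tau<T\}$. This is $\mathcal V_x(X)$ up to a null set, because $X_T$ has a density. ∎

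The proof of the main theorem is now complete. The rest of the paper deals with the estimator exactly as it is printed in [S].

### 3.1 The original estimator: the case of finite activity

In [S] the continuous part is reconstructed as $\hat Y_{t_i}=X_0+\sum_{l\le i}\Delta_lX\,I_{\{(\Delta_lX)^2\le r\}}$, and the estimator is

$$\hat\sigma_n^2(x)=\frac{\sum_{i=1}^n\hat w_i\,\varphi(\Delta_iX)}{\delta\sum_{i=1}^n\hat w_i},\qquad \hat w_i=K_h(\hat Y_{t_{i-1}}-x)\quad\text{or}\quad\hat w_i=K_h(\hat Y_{t_i}-x). \tag{3.2}$$

Both endpoint conventions occur in [S], and what follows holds for either. For $\theta\in\{0,1\}$ consider the model

$$X=Y+J,\qquad dY_t=a(Z_t)dt+\sigma(Z_t)dW_t,\qquad Z=Y+\theta J. \tag{3.3}$$

For $\theta=1$ this is (2.1). For $\theta=0$ the coefficients depend on the continuous part alone. In both cases $Z$ solves (2.1) with $\theta J$ in place of $J$.

**Theorem 3.4** *In (3.3), let $J_t=\sum_{k\le N_t}\gamma_k$ be compound Poisson, with $\gamma_k\neq0$. Let Assumptions 2.1 and 2.2 hold, and suppose that $\delta\ln(1/\delta)/r\to0$. Then, for every $x$,*

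$$\hat\sigma_n^2(x)-\frac{\sum_i\hat w_i\,\sigma^2(x+\theta J_{t_i})}{\sum_i\hat w_i}\ \to_P\ 0\qquad\text{on }\mathcal V_x(Y).$$

*In particular, if $\theta=0$, then $\hat\sigma_n^2(x)\to_P\sigma^2(x)$ on $\mathcal V_x(Y)$.*

**Proof.** *Step 1: the weights.* We first repeat Mancini's argument for detecting the jumps. The martingale part of $Y$ is a Brownian motion run on a Lipschitz clock. By Lévy's modulus of continuity, almost surely

$$\max_i|\Delta_iY|=O\big(\sqrt{\delta\ln(1/\delta)}\big)=o(\sqrt r).$$

Hence, for large $n$, the threshold rejects exactly the intervals that contain a jump. In that case

$$\hat Y_{t_i}-x=Z_{t_i}-x_i,\qquad\text{where}\quad x_i=x+\theta J_{t_i}+d_i,\quad d_i=\sum_{l\le i}\Delta_lY\,I_{\{\Delta_lN\ne0\}} .$$

So we may compute the weights from $Z_{t_i}-x_i$. Since $\max_{i\le n}|d_i|\to0$ almost surely, it suffices to show that $\hat A_n/\hat D_n\to_P0$ on $\mathcal V_x(Y)$, where

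$$\hat A_n=\sum_i\hat w_i\big(\varphi(\Delta_iX)-\sigma^2(x_i)\delta\big),\qquad\hat D_n=\delta\sum_i\hat w_i .$$

*Step 2: the numerator.* For large $n$, the intervals with a jump contribute at most $CN_T\delta/h\to0$ to $|\hat A_n|$. Conditionally on $J$, the other intervals form at most $N_T+1$ runs of consecutive intervals. Along a run, $Z$ solves (2.1) without jumps and $\Delta_iX=\Delta_iZ$. The centre $x_i$ is constant along the run and is known at its start.

The contribution of each run therefore tends to zero in conditional probability. This follows from Lemma 3.2 for left endpoints and from Lemma 5.1 for right endpoints, since both are uniform in the starting point, the centre and the length. Thus $\hat A_n\to_P0$, and we can choose positive $\varepsilon_n\to0$ with $\hat A_n/\varepsilon_n\to_P0$.

*Step 3: the denominator.* Let $\tau=T\wedge\inf\{t\ge0:Y_t=x\}$, and let $t_k$ be the first grid point with $t_k\ge\tau$. Apply Lemma 3.3 to $Z$, with $\xi_n=Z_\tau+d_k$. On the event $\{\tau+s<T,\ N_{\tau+s}=N_\tau\}$ we have $x_i=\xi_n$ whenever $\tau<t_i\le\tau+s$. So $\hat D_n\ge B_n(s)$ and $\hat A_n/\hat D_n\to_P0$ on this event.

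As $s\downarrow0$ these events increase to $\{\tau<T\}$. This is $\mathcal V_x(Y)$ up to a null set, because $Y_T$ has a density given $J$, by Lemma 2.3. ∎

The proof in [S] applies the results of Florens-Zmirou and of Jiang and Knight to $Y$, as if its volatility were $\sigma(Y_t)$. This is legitimate for $\theta=0$. In the model that [S] states, namely $\theta=1$, the conclusion fails.

**Example 3.5** Take $T=1$, $X_0=0$, $a=0$, $K=I_{[-1,1]}$, $h=\delta^{1/3}$ and $r=\delta^{3/4}$. Let $J=-2N$, with $N$ a Poisson process, and let

$$\sigma(y)=\tfrac12\big(3-\sin(\pi y/2)\big).$$

The hypotheses of Theorems 3.4 and 3.7 of [S] are satisfied. Let $\Gamma$ be the event that

- $N$ jumps exactly once in $[0,1]$, and does so before time $1/8$;
- $Y<1$ on $[0,1/8]$, and $Y$ reaches $3$ by time $1$.

Given $N$, we can write $Y_t=\beta_{\langle Y\rangle_t}$, with $\beta$ a Brownian motion and $t\le\langle Y\rangle_t\le4t$. The second condition holds if $\beta<1$ on $[0,1/2]$ and $\beta_1>3$. Hence $P(\Gamma)>0$.

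On $\Gamma$, both $X$ and $Y$ visit $x=1$. For large $n$ the weights with $t_i\le1/8$ vanish, by Step 1 above, and $J_{t_i}=-2$ for all other $i$. Theorem 3.4 gives

$$\hat\sigma_n^2(1)\to_P\sigma^2(-1)=4\quad\text{on }\Gamma,\qquad\text{whereas }\sigma^2(1)=1 .$$

### 3.2 The original estimator: the case of infinite activity

Theorem 3.1 already covers infinite activity for the estimator (3.1). The estimator (3.2) has a further defect here: the threshold removes jumps but leaves their compensator in $\hat Y$. It can then fail even for constant coefficients, when the two models (3.3) coincide.

**Example 3.6** Keep $T,X_0,a,K,h,r$ as in Example 3.5 and let $\sigma=1$. Let $J$ be the compensated jump process with $\nu(dz)=z^{-2}I_{(0,1]}(z)dz$, so that $X=W+J$.

For $\lambda\ge0$, the inequality $e^{-\lambda z}-1+\lambda z\le\lambda^2z^2/2$ gives $Ee^{-\lambda\Delta_iX}\le e^{\lambda^2\delta}$. Hence $P(\Delta_iX<-\sqrt r)\le e^{-r/(4\delta)}$. By the Borel–Cantelli lemma, almost surely only positive increments are rejected for large $n$. Then $X-\hat Y$ is nonnegative and nondecreasing along the grid.

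Fix $s\in(0,1)$. Any finitely many jumps before time $s$ eventually lie in distinct rejected intervals, whose increments converge to the jump sizes. The jumps before time $s$ have infinite sum, because $\int z\,\nu(dz)=\infty$. Therefore $\min_{s\le t_i\le1}(X_{t_i}-\hat Y_{t_i})\to\infty$, and almost surely

$$\limsup_n\ \max_{i\le n}\hat Y_{t_i}\le\sup_{t\le s}X_t .$$

The right side tends to $0$ as $s\downarrow0$. So at $x=1$ all the weights eventually vanish, and (3.2) is $0/0$.

Yet $X$ and $Y=W$ both visit $1$ with positive probability. Indeed, by the independence of $W$ and $J$, with positive probability both are above $1$ at time $1/2$ and below $1$ at time $1$, and neither jumps downwards.

## 4 Conclusions

For bounded Lipschitz coefficients with volatility bounded away from zero, consistency of the threshold kernel estimator reduces to a density bound and an estimate for a single increment. With the kernel evaluated at the observations, one argument covers all Lévy measures, all bounded integrable kernels, and all vanishing bandwidths and thresholds that are large compared with $\delta$. Evaluating the kernel along the reconstructed continuous path is justified for compound Poisson jumps that do not enter the coefficients. It can fail when either of these two restrictions is removed.

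## 5 Appendix

The following lemma is needed only for the right endpoint convention in (3.2).

**Lemma 5.1** *Let $J=0$, and define $A^+_{n,k}(x)$ as $A_{n,k}(x)$ with $K_h(X_{t_i}-x)$ in place of $K_h(X_{t_{i-1}}-x)$. Then, for every $\eta>0$,*

$$\sup_{x,\,y,\,k\le n}P_y\big(|A^+_{n,k}(x)|>\eta\big)\to0 .$$

**Proof.** The Girsanov density of the law of $X$ on $[0,T]$ with respect to the driftless law has second moment at most $\exp(T\sup a^2/\sigma^2)$. By the Cauchy–Schwarz inequality we may therefore assume that $a=0$.

The transition density of $X$ with respect to its speed measure $\mu(dz)=dz/\sigma^2(z)$ is symmetric (Itô and McKean, 1965, Section 4.11). So, under the $\sigma$-finite measure $P_\mu=\int P_z\,\mu(dz)$, the vector $(X_{t_0},\dots,X_{t_k})$ has the same law as its reversal. Since $\varphi$ is even, reversal exchanges $A^+_{n,k}$ and $A_{n,k}$. Also, by Lemma 2.3, the law of $X_t$ under $P_y$ is at most $Ct^{-1/2}\mu$.

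In particular $E_\mu|A^+_{n,1}|=E_\mu|A_{n,1}|\le C\delta$. By the Markov property, the $i$-th term of $A^+_{n,k}$ has $L^1(P_y)$ norm at most $C\delta/\sqrt{t_{i-1}}$ for $i\ge2$. The first term has norm at most $C\delta/h$. Fix $s\in(0,T)$ and put $l=\lceil s/\delta\rceil$. The terms with $i\le l$ then have total norm at most $C(\delta/h+\sqrt s)$.

If $k>l$, let $Q$ be the sum of the remaining terms. For $M>0$, the Markov property at $t_l$ and reversal give

$$\begin{aligned}P_y(|Q|>\eta/2)&\le P_y(|X_{t_k}-y|>M)+\frac C{\sqrt s}\,P_\mu\big(|A_{n,k-l}|>\eta/2,\ |X_0-y|\le M\big)\\&\le\frac C{M^2}+\frac{CM\alpha_n}{\eta\sqrt s},\end{aligned}$$

with $\alpha_n$ as in Lemma 3.2. Let $n\to\infty$, then $M\to\infty$ and $s\to0$. ∎

## References

[S] The source paper: an undated preliminary manuscript on nonparametric estimation of the local volatility with Lévy jumps, apparently an early version of Mancini and Renò (2011). The copy used has no title page.

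Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bulletin of the American Mathematical Society* 73, 890–896.

Bandi, F. and T. Nguyen (2003). On the functional estimation of jump-diffusion models. *Journal of Econometrics* 116, 293–328.

Chorowski, J. (2015). Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. arXiv:1507.07139.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *Journal of Applied Probability* 30, 790–804.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Ikeda, N. and S. Watanabe (1981). *Stochastic Differential Equations and Diffusion Processes*. North Holland.

Itô, K. and H. P. McKean (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Jacod, J. and P. Protter (2012). *Discretization of Processes*. Springer.

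Jiang, G. and J. Knight (1997). A nonparametric approach to the estimation of diffusion processes, with an application to a short-term interest rate model. *Econometric Theory* 13, 615–645.

Johannes, M. (2004). The statistical and economic role of jumps in continuous-time interest rate models. *Journal of Finance* 59, 227–260.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics* 36, 270–296.

Mancini, C. and R. Renò (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *Journal of Econometrics* 160, 77–92.

Park, J. Y. and B. Wang (2021). Nonparametric estimation of jump diffusion models. *Journal of Econometrics* 222, 688–715.

Protter, P. (1990). *Stochastic Integration and Differential Equations*. Springer.

Song, Y. and H. Wang (2017). Central limit theorems of local polynomial threshold estimators for diffusion processes with jumps. arXiv:1702.00907.
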